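# Supervised Exponential Family PCA over All Base Measures: Global Optimization within a Universal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential family PCA adapts dimensionality reduction to non-Gaussian data, but it requires a choice of family and leads to a non-convex problem. Guo proposed to remove both difficulties with a sample-based family and a convex relaxation that is exact under an eigenvalue gap. In this paper, we study what can be guaranteed with no assumption on the data. We prove that the sample-based objective is NP-hard to approximate within any constant factor, already in two dimensions. However, if the base measure is fitted too, so that the likelihood is maximized over all exponential families at once, then a polynomial-time algorithm attains a universal constant fraction of the optimal likelihood gain. The constant does not depend on the data, labels, kernel, target dimension or regularization. Some constant loss is unavoidable, since a factor of 0.7 is NP-hard. The proof uses the Blaschke–Santaló inequality to show that this likelihood gain agrees with Linsker's InfoMax criterion within a factor of four. It also yields a constant-factor algorithm for InfoMax projections of arbitrary data.

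## 1 Introduction

Principal component analysis (PCA) needs no model selection, and its global optimum can be computed on every data set. Exponential family PCA [7] replaces squared error by a likelihood suited to the data, and gives up both properties. The user must name a family, and training ordinarily stops at a local optimum. The same is true of the supervised extension in [17].

Building on [11], Guo [10] addressed both problems in a supervised model. Its base measure is the empirical distribution, which removes the choice of family and allows kernels. Its rank constraint is relaxed to a convex one. The relaxation is exact when a residual matrix has an eigenvalue gap at the relaxed solution, and otherwise gives only an upper bound. Unknown base measures also have a long history in statistics, where they are estimated by placing weights on the sample [16, 19]. Low-rank models with an unknown base measure have been analyzed when the data follow the model [6]. These works give no approximation ratio for arbitrary data.

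A separate line of work chooses a projection that maximizes the mutual information between the data and its noisy image. This is the InfoMax principle [15], later used to design compressive measurements [4, 5]. Global solutions are available for Gaussian sources, and for finite sources when the rank is unrestricted [21]. For a general source and restricted rank, [4] gives stationarity conditions and gradient methods. We know of no earlier constant-factor guarantee for this problem or for the previous one.

In this paper, we obtain such a guarantee for both. We let the weights of the base measure be parameters, where [10] fixes them to be uniform. In the dual, this only changes a row-stochastic matrix into a doubly stochastic one, but it changes the approximability of the problem.

- With fitted weights, supervised exponential family PCA has a polynomial-time approximation with a universal constant ratio (Theorem 1).
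- The reason is a dimension-free comparison between its objective and mutual information (Theorem 2), together with a multi-scale convex relaxation for the latter (Theorem 3).
- With uniform weights, every constant ratio is NP-hard (Theorem 4). With fitted weights, the ratio 0.7 is NP-hard (Theorem 5).

Section 2 collects background facts. Section 3 defines the model and relates it to mutual information. Section 4 develops the algorithm, Section 5 proves the hardness results, and Section 6 concludes.

## 2 Preliminaries

The data matrix $X$ is $t\times n$, with rows $x_i$. The label matrix $Y$ is $t\times k$, with indicator rows $y_i$, and every class occurs. We write $\mathbb E_i$ for the average over $i=1,\dots,t$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathrm{MI}$ for mutual information and $h$ for differential entropy. Logarithms are natural unless a base is shown.

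For a list $v=(v_1,\dots,v_t)$ in $\mathbb R^d$, define
$$\mathcal I(v)=\mathrm{MI}(i;\,v_i+N),$$
where $i$ is uniform and $N$ is an independent standard Gaussian vector. Mutual information is subadditive over conditionally independent observations. We also use
$$\mathcal I(v)\le \tfrac d2\log\big(1+\mathbb E_i|v_i|^2/d\big),\qquad \mathcal I(v)\le 2\,\mathcal I(v/\sqrt2). \tag{1}$$
The first bound is the Gaussian channel capacity. The second holds because two independent observations of $v_i/\sqrt2$ can be combined into one of $v_i$.

A quantity that is easier to compute is
$$H(v)=\mathbb E_iH_i(v),\qquad H_i(v)=-\log\mathbb E_j\,e^{-|v_i-v_j|^2/8}\in[0,\log t].$$

**Lemma 1** ([13, 14]) *$H(v)\le\mathcal I(v)$.*

*Proof:* Let $S=v_i+N$, and let $q_j$ be the density of $v_j+N$. Apply the Donsker–Varadhan inequality, conditionally on $S$, to the function $j\mapsto\frac12\log q_j(S)$. This gives $\mathcal I(v)\ge-\mathbb E\log\mathbb E_j\sqrt{q_j(S)/q_i(S)}$. Now use Jensen's inequality over $S$ given $i$, and $\int\sqrt{q_iq_j}=e^{-|v_i-v_j|^2/8}$. ∎

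Finally, let $\mu,\nu$ be probability densities on $\mathbb R^d$ with finite second moments and means $m_\mu,m_\nu$. Let $T(\mu,\nu)$ be the largest expected inner product over their couplings. Fathi's entropic form of the Blaschke–Santaló inequality [8, Theorem 1.1] states that
$$h(\mu)+h(\nu)\le T(\mu,\nu)-m_\mu\cdot m_\nu+d\log2\pi. \tag{2}$$
It is proved there for $m_\mu=0$, and translating $\mu$ gives (2).

## 3 Supervised Exponential Family PCA with a Fitted Base Measure

Let $d\le t$ and $\beta>0$. As in [10], the codes $z_i$ are the rows of a $t\times d$ matrix $Z$ with $Z^\top Z=I$. When the likelihood is maximized over base measures, mass outside the sample only increases the normalizing constants. We may therefore give the base measure weights $p_j>0$ on the observations:
$$P(x_j|z)=\frac{p_je^{z^\top Wx_j}}{\sum_l p_le^{z^\top Wx_l}},\qquad P(y|z)\propto e^{z^\top\Omega y+b^\top y}.$$
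The problem is to maximize, over $Z,W,\Omega,p,b$,
$$\frac1t\Big[\sum_i\log P(x_i|z_i)-\frac\beta2\|W\|_F^2\Big]+\frac1t\Big[\sum_i\log P(y_i|z_i)-\frac\beta2\|\Omega\|_F^2\Big]. \tag{3}$$
The sample-based model of [10] fixes $p_j=1/t$. It also penalizes $b$, which we leave free because $b$ is the log base measure of the labels.

We measure each term of (3) against its best value at $W=\Omega=0$. Call the differences $\Gamma_x$ and $\Gamma_y$, and call $\Gamma_x+\Gamma_y$ the *gain*. It is the analogue of explained variance. Let $\mathrm{OPT}$ be the supremum of the gain, and let $\mathrm{OPT}_x,\mathrm{OPT}_y$ be the suprema of its two parts taken separately. Thus $\mathrm{OPT}\le\mathrm{OPT}_x+\mathrm{OPT}_y$.

**Theorem 1** *There are an absolute constant $c>0$ and a randomized polynomial-time algorithm with the following property. Given any $X$ (or any kernel matrix $K=XX^\top$), $Y$, $d$ and $\beta$, it returns with probability at least 0.99 a feasible point of (3) with gain at least $c\cdot\mathrm{OPT}$. If $d\ge2$, this point satisfies both $\Gamma_x\ge c\cdot\mathrm{OPT}_x$ and $\Gamma_y\ge c\cdot\mathrm{OPT}_y$.*

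The proof proceeds through the results of this section and the next. Dividing the vectors $x_i$ and $y_i$ by $\sqrt\beta$, we take $\beta=1$. For a kernel input we use $X=K^{1/2}$.

### 3.1 Dual Formulation

Let $\mathcal B_d$ be the set of matrices with $d$ rows and operator norm at most one. Write $Bx=(Bx_1,\dots,Bx_t)$, and define
$$J(v)=\sup_{u_1,\dots,u_t\in\mathbb R^d,\ \eta\in\mathbb R^t}\ \mathbb E_i\Big[u_i\cdot v_i+\eta_i-\log\mathbb E_je^{u_i\cdot v_j+\eta_j}-\tfrac12|u_i|^2\Big]. \tag{4}$$
Let $J_0(v)\le J(v)$ be the same supremum with $\eta=0$.

**Lemma 2** *$\mathrm{OPT}_x=\sup_{B\in\mathcal B_d}J(Bx)$ and $\mathrm{OPT}_y=\sup_{B\in\mathcal B_d}J(By)$. With uniform weights, the supremum of $\Gamma_x$ is $\sup_{B\in\mathcal B_d}J_0(Bx)$.*

*Proof:* The product $ZW$ ranges over all matrices of rank at most $d$, and $\|W\|_F=\|ZW\|_F$. By the singular value decomposition, each such matrix equals $UB$ with $B\in\mathcal B_d$ and $\|U\|_F=\|UB\|_F$. Conversely, $\|UB\|_F\le\|U\|_F$ for every $B\in\mathcal B_d$. Taking $p_j\propto e^{\eta_j}$ and subtracting the null value $-\log t$ gives (4).

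For the labels, apply this argument to the rows $y_i$, and let the base weight of a class be the sum of its $p_j$. By concavity of the logarithm, the class-level gain is at least the observation-level gain. They are equal when $p$ is constant within classes. ∎

For a stochastic $t\times t$ matrix $\Theta$, put $(\Theta v)_i=\sum_j\Theta_{ij}v_j$ and $r(\Theta)=\mathbb E_i\sum_j\Theta_{ij}\log(t\Theta_{ij})$.

**Lemma 3** *We have*
$$J(v)=\min_{\Theta\text{ doubly stochastic}}\ r(\Theta)+\tfrac12\mathbb E_i|v_i-(\Theta v)_i|^2. \tag{5}$$

*Proof:* By the Fenchel representation of log-sum-exp, the objective in (4) is the minimum over row-stochastic $\Theta$ of
$$r(\Theta)+\mathbb E_i\big[u_i\cdot(v_i-(\Theta v)_i)-\tfrac12|u_i|^2+\eta_i-(\Theta\eta)_i\big].$$
This function is continuous, convex in $\Theta$ on a compact set, and concave in $(u,\eta)$. We may therefore exchange minimum and supremum. The supremum over $\eta$ forces the column sums to equal one, and the supremum over $u$ gives the square. ∎

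### 3.2 Comparison with Mutual Information

A doubly stochastic $\Theta$ defines a stationary Markov chain on the sample, and $r(\Theta)$ is the mutual information between consecutive states. Formula (5) charges only for the bias of a step, and not for its variance. The next result shows that, under stationarity, this charge is enough to control $\mathcal I$.

**Theorem 2** *In every dimension and for every list $v$,*
$$\tfrac14\mathcal I(v)\le\tfrac12\mathcal I(v/\sqrt2)\le J(v)\le\mathcal I(v).$$

*Proof:* The first inequality is in (1).

*Upper bound.* Let $i_0$ be uniform and $S=v_{i_0}+N$. Draw $i_1$ from the posterior of $i_0$ given $S$, conditionally independently of $i_0$. Then $(i_1,S)$ has the same law as $(i_0,S)$, so the transition matrix $\Theta$ from $i_0$ to $i_1$ is doubly stochastic. The chain rule gives
$$\mathcal I(v)=\mathrm{MI}(i_0;S,i_1)=r(\Theta)+\mathrm{MI}(i_0;S\mid i_1).$$
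Given $i_1$, the law of $S$ is $\mathcal N(v_{i_1},I)$. The relative entropy of any law with respect to this Gaussian is at least half the squared distance between their means. Hence
$$\mathrm{MI}(i_0;S\mid i_1)\ge\tfrac12\mathbb E\big|\mathbb E[S-v_{i_1}\mid i_0,i_1]\big|^2\ge\tfrac12\mathbb E\big|\mathbb E[S-v_{i_1}\mid i_0]\big|^2.$$
The last conditional mean is $v_{i_0}-(\Theta v)_{i_0}$. Lemma 3 now gives $J(v)\le\mathcal I(v)$.

*Lower bound.* Fix a doubly stochastic $\Theta$, and let $i_0,i_1,i_2$ be consecutive states of its stationary chain. Put $w=v/\sqrt2$, and let
$$S_0=w_{i_0}+N_0,\qquad S_2=w_{i_2}+N_2$$
with independent standard Gaussian noises. Couple a standard Gaussian vector $U$ to $S_0$ so as to maximize $\mathbb E\,U\cdot S_0$. Take $U$ conditionally independent of all other variables given $S_0$.

Apply (2) to the laws of $U$ and $S_2$ given $i_1$, and average over $i_1$. A mixture of couplings of these conditional laws couples a standard Gaussian to the law of $S_2$, which is also the law of $S_0$. So the average of the terms $T$ is at most $\mathbb E\,U\cdot S_0$. Since $U$ and $S_2$ are independent given $i_1$, the average product of the means is $\mathbb E\,U\cdot S_2$. Thus
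$$h(U\mid i_1)+h(S_2\mid i_1)\le\mathbb E\,U\cdot(S_0-S_2)+d\log2\pi. \tag{6}$$
By data processing, $\mathrm{MI}(U;i_1)$ and $\mathrm{MI}(S_2;i_1)$ are each at most $r(\Theta)$. Also $h(S_2)=\mathcal I(w)+\frac d2\log2\pi e$. The left side of (6) is therefore at least $d\log2\pi e+\mathcal I(w)-2r(\Theta)$.

Let $\Delta=(w-\Theta^2w)_{i_0}$. Then $\mathbb E\,U\cdot(S_0-S_2)=\mathbb E\,U\cdot\Delta+\mathbb E\,U\cdot N_0$. Moreover $\mathbb E\,N_0\cdot\Delta=0$ and $\mathbb E\,U\cdot N_0=d-\frac12\mathbb E|U-N_0|^2$. Substituting into (6), all terms involving $d$ cancel:
$$\mathcal I(w)-2r(\Theta)\le\mathbb E\big[(U-N_0)\cdot\Delta-\tfrac12|U-N_0|^2\big]\le\tfrac12\mathbb E|\Delta|^2.$$
Finally, $w-\Theta^2w=(I+\Theta)(w-\Theta w)$ and $\|\Theta\|\le1$. Hence $\frac12\mathbb E|\Delta|^2\le\mathbb E_i|v_i-(\Theta v)_i|^2$. Minimizing over $\Theta$ gives $\mathcal I(w)\le2J(v)$. ∎

Conditional transport inequalities are used for a related purpose in [2]. Theorem 2 is also similar in spirit to the comparison of convexified and ordinary packing numbers in [1].

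## 4 Efficient Global Optimization

The relaxation of [10] does not give a constant ratio, even with fitted weights. Take $d=1$, $s=2\log t$ and $x_i=\sqrt{st}\,e_i\in\mathbb R^t$. By Theorem 2 and (1), $\mathrm{OPT}_x\le\frac12\log(1+s)$. The relaxed value is
$$\min_\Theta\ r(\Theta)+\tfrac1{2t}\lambda_{\max}\big((I-\Theta)K(I-\Theta)^\top\big).$$
The largest eigenvalue is at least the average one, so this value is at least $J(v)$ for $v_i=\sqrt s\,e_i$. Choosing $u_i=v_i/2$ and $\eta=0$ gives $J(v)\ge\frac34\log t-\log2$. The gap is thus at least of order $\log t/\log\log t$.

### 4.1 A Multi-scale Convex Relaxation

In $d$ dimensions, halving the noise level adds at most $d\log2$ to the information. We build this fact into the objective. Let
$$\mathcal M=\{M:0\preceq M\preceq I,\ \mathrm{tr}(M)\le d\},\qquad\delta_{ij}=(x_i-x_j)^\top M(x_i-x_j).$$
For $\ell=0,\dots,L$, where $L=\lceil\log_2t\rceil$, define
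$$k_{\ell i}(M)=2^{-d\ell}\,\mathbb E_j\exp\Big(-\frac{\delta_{ij}}{2\cdot4^\ell}\Big),\qquad R(M)=\min_\pi\ -\mathbb E_i\log\sum_{\ell=0}^L\pi_\ell k_{\ell i}(M), \tag{7}$$
where $\pi$ ranges over probability vectors. The expression being minimized is convex in $\pi$. It is concave in $M$, because log-sum-exp is convex. Thus $R^*=\max_{\mathcal M}R$ is the value of a convex-concave problem.

**Lemma 4** *$\mathcal I(Bx)\le R(B^\top B)$ for every $B$ with $d$ rows. In particular, $\mathcal I(Bx)\le R^*$ on $\mathcal B_d$.*

*Proof:* Let $v=Bx$, and let $Q=\sum_\ell\pi_\ell\,\mathbb E_j\,\mathcal N(v_j,4^\ell I)$. Then $\mathcal I(v)\le\mathbb E_i\mathrm{KL}(\mathcal N(v_i,I)\|Q)$. For any mixture, Jensen's inequality gives
$$\mathrm{KL}\Big(P\,\Big\|\sum_a\rho_aQ_a\Big)\le-\log\sum_a\rho_ae^{-\mathrm{KL}(P\|Q_a)}.$$
Now substitute $\mathrm{KL}(\mathcal N(v_i,I)\|\mathcal N(v_j,4^\ell I))\le|v_i-v_j|^2/(2\cdot4^\ell)+d\ell\log2$. ∎

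### 4.2 Rounding Procedure

We round by Gaussian projection, a standard method of semidefinite rank reduction [18]. Let $A=GM^{1/2}$, where $G$ is $d\times n$ with independent $\mathcal N(0,1/d)$ entries. Then $|A(x_i-x_j)|^2$ has the law of $\delta_{ij}\chi$, where $d\chi$ is chi-squared with $d$ degrees of freedom. We use
$$\mathbb E\chi^2\le3,\qquad\Pr(\chi\ge1/4)\ge1-(e^{3/4}/4)^{d/2}\ge1/4, \tag{8}$$
where the second estimate is Chernoff's bound.

**Lemma 5** *For every $M\succeq0$, $R(M)\le700\,F$, where $F=\mathbb E_GH(Ax)$.*

*Proof:* If $F=0$, all $\delta_{ij}$ vanish and $R(M)=0$. Assume $F>0$, and put
$$f_i=\mathbb E_GH_i(Ax),\qquad\tau_{ij}=\mathbb E_Ge^{-|A(x_i-x_j)|^2/8}=\Big(1+\frac{\delta_{ij}}{4d}\Big)^{-d/2},\qquad g_i=-\log\mathbb E_j\tau_{ij}.$$
Jensen's inequality gives $0\le g_i\le f_i\le\log t$. Define also the nonnegative numbers
$$a_i=-\log k_{0i},\qquad c_i=-\log\sum_{\ell=0}^L2^{-\ell-1}k_{\ell i}.$$

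*(a) If $g_i\le d/2$, then $a_i\le40g_i$.* When $s=-\log\tau_{ij}\le d$, convexity gives $\delta_{ij}/2=2d(e^{2s/d}-1)\le13s$. Consequently, for every $j$,
$$e^{-\delta_{ij}/2}\ge\Big(\frac{(\tau_{ij}-e^{-d})_+}{1-e^{-d}}\Big)^{13}.$$
The right side is convex in $\tau_{ij}$. Averaging over $j$ gives
$$a_i\le13\Big[g_i+\log\frac{1-e^{-d}}{1-e^{-(d-g_i)}}\Big]\le13\Big[g_i+\log\frac d{d-g_i}\Big]\le39g_i.$$

*(b) If $g_i>d/2$, then $c_i\le23g_i$.* Let $m$ be the least integer with $2^{-dm}\le e^{-g_i}/2$. Then $2^{-m}>e^{-g_i}/4$ and $1\le m\le L+1$. For each $j$, choose $\ell\ge0$ with $4^\ell\le1+\delta_{ij}/(4d)<4^{\ell+1}$. We have
$$\tau_{ij}\le2^{-d\ell}\le e^{8d}\,2^{-d\ell}\exp\Big(-\frac{\delta_{ij}}{2\cdot4^\ell}\Big).$$
The indices $j$ with $\ell\ge m$ contribute at most $e^{-g_i}/2$ to $\mathbb E_j\tau_{ij}=e^{-g_i}$. Hence $\sum_{\ell<m}k_{\ell i}\ge e^{-g_i-8d}/2$. Each of these terms has weight at least $2^{-m}$ in $c_i$, so $c_i\le2g_i+8d+\log8\le23g_i$.

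*(c) If $g_i>d/2$ and $F\le1/40$, then $\min\{a_i,\log(1/F)\}\le644f_i$.* This step handles rare, distant points, for which $g_i$ can be much smaller than $f_i$.

Choose an index $o$ with $f_o\le F$. By (a), $a_o\le1$. Since $\delta_{ij}/2\le\delta_{io}+\delta_{oj}$, we have $k_{0i}\ge e^{-\delta_{io}}k_{0o}^2$. Thus $a_i\le\delta_{io}+2$.

Write $\kappa_{ij}=e^{-|A(x_i-x_j)|^2/8}$. For every $j$,
$$\kappa_{ij}\le\kappa_{ij}\kappa_{oj}+1-\kappa_{oj}\le e^{-|A(x_i-x_o)|^2/16}+1-\kappa_{oj}.$$
Averaging gives $e^{-H_i(Ax)}\le e^{-|A(x_i-x_o)|^2/16}+H_o(Ax)$. By (8) and Markov's inequality, the right side is at most $e^{-\delta_{io}/64}+8F$ with probability at least $1/4-1/8$. Since $H_i\ge0$ and $f_i>1/2$, it follows that
$$\min\{\delta_{io}/64,\ \log(1/(8F))\}\le8f_i+\log2\le10f_i.$$
So either $a_i\le644f_i$ or $\log(1/F)\le15f_i$, which proves (c).

Now let $q=\min\{F,1/40\}$. Choose $\pi$ with $\pi_\ell\ge(1-q)\mathbf 1_{\ell=0}+q2^{-\ell-1}$. The $i$th term of (7) is at most
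$$\min\{a_i+2q,\ c_i+\log(1/q)\}.$$
If $g_i\le d/2$, this is at most $2q+40f_i$ by (a). Otherwise it is at most $2q+c_i+\min\{a_i,\log(1/q)\}\le2q+667f_i$. Here we used (b), together with (c) if $q=F$ and with $\log40\le8f_i$ if $q=1/40$. Averaging over $i$ proves the lemma. ∎

The matrix $A$ need not lie in $\mathcal B_d$, so we rescale it.

**Lemma 6** *Let $M\in\mathcal M$, $\lambda=\max\{1,\|A\|\}$ and $B=A/\lambda$. With probability at least $(64(1+\log t))^{-2}$, we have $H(Bx)\ge F/12$.*

*Proof:* Assume $F>0$. Chevet's inequality, in its sharp Gaussian form [20], gives $\mathbb E\|A\|\le\|M^{1/2}\|+\|M^{1/2}\|_F/\sqrt d\le2$. The Gaussian Poincaré inequality gives $\mathrm{Var}\|A\|\le1$. Thus $\mathbb E\lambda^2\le6$, and $\xi=H(Ax)-F\lambda^2/12$ has mean at least $F/2$.

The function $s\mapsto H(\sqrt s\,v)$ is concave and vanishes at zero, so $H(Bx)\ge H(Ax)/\lambda^2$. It therefore suffices to bound $\Pr(\xi>0)$ from below.

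Let $D=\mathbb E_{i,j}(1-\kappa_{ij})$. From $1-e^{-s}\le s\le(1+s)(1-e^{-s})$, we get $D\le H(Ax)\le(1+\log t)D$. Each $1-\kappa_{ij}$ has the form $\varphi(\chi)$, with $\varphi$ nondecreasing, concave and zero at zero. It therefore lies between $\varphi(1)\min\{1,\chi\}$ and $\varphi(1)\max\{1,\chi\}$. By (8), its $L^2$ norm is at most 32 times its mean. The triangle inequality gives $\|H(Ax)\|_{L^2}\le32(1+\log t)F$. Finally,
$$F/2\le\mathbb E[H(Ax);\,\xi>0]\le\|H(Ax)\|_{L^2}\Pr(\xi>0)^{1/2}.\qquad∎$$

**Algorithm 1** Multi-scale Relaxation and Rounding

1. Find $M\in\mathcal M$ with $R(M)\ge R^*/2$.
2. Draw $\lceil6(64(1+\log t))^2\rceil$ independent matrices $B$ as in Lemma 6, and keep the one with the largest $H(Bx)$.
3. Solve the concave maximization (4) for $v=Bx$.

All steps take polynomial time, with arithmetic carried to polynomially many bits. In step 1, $2^{-d\ell}/t\le k_{\ell i}\le1$, so the derivatives in (7) are at most exponential in the input size. Unless all observations coincide, Lemmas 1 and 4 applied to a single coordinate show that $R^*$ is at least inverse exponential. The ellipsoid method [9] therefore reaches the required accuracy.

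The same method applies in step 3. A maximizer exists because the strictly positive matrix $\Theta_{ij}=1/t$ is feasible in (5). Comparison with $(u,\eta)=0$ shows that it has $\mathbb E_i|u_i|^2\le2\log t$. Stationarity in $\eta$ gives $|\eta_j-\eta_l|\le\max_i|u_i\cdot(v_j-v_l)|$, and we may fix $\eta_1=0$.

**Theorem 3** *For all data and every $d$, with probability at least 0.995, Algorithm 1 finds $B\in\mathcal B_d$ with*
$$\mathcal I(Bx)\ge c_1R^*\ge c_1\max_{B'\in\mathcal B_d}\mathcal I(B'x),\qquad c_1=1/16800.$$

*Proof:* By Lemma 6, some draw has $H(Bx)\ge F/12$, except with probability $e^{-6}$. Apply Lemmas 1, 5 and 4. ∎

The same ratio holds under the power constraint $\mathrm{tr}(BB^\top)\le d$ of [4]. For this, drop $M\preceq I$ and take $\lambda^2=\max\{1,\|A\|_F^2/d\}$, whose mean is at most 2.

*Proof of Theorem 1:* Suppose $d\ge2$, and run Algorithm 1 on $X$ and on $Y$ in dimension $d'=\lfloor d/2\rfloor$. The rows of a matrix in $\mathcal B_d$ split into at most three groups of size at most $d'$. By subadditivity, the largest information in dimension $d'$ is at least a third of that in dimension $d$. Theorems 2 and 3 and Lemma 2 therefore give $J(Bx)\ge(c_1/12)\mathrm{OPT}_x$, and likewise for the labels.

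Step 3 yields two natural parameter matrices of the form $UB$, each of rank at most $d'$. Choose $Z$ with $d$ orthonormal columns whose span contains both column spaces. Obtain $W$ and $\Omega$ by multiplying the two matrices by $Z^\top$, and obtain $p,b$ as in Lemma 2. Neither gain decreases.

If $d=1$, run the algorithm on $X$ and on $Y$, keep the better solution, and use the null model for the other term. Allowing for numerical error, $c=10^{-6}$ suffices in both cases. ∎

## 5 Hardness of Approximation

Both reductions use a single class, so the label term vanishes in (3) and in the model of [10]. Their starting point is the following lemma, whose argument is due to Guruswami, Raghavendra, Saket and Wu [12] and Briët, Regev and Saket [3]. For a finite set $\mathcal V$, give $(\mathbb R^m)^{\mathcal V}$ the norm $(\mathbb E_\alpha|f_\alpha|^2)^{1/2}$, with $\alpha$ uniform in $\mathcal V$.

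**Lemma 7** *For each $\varepsilon\in(0,1)$ there is an $m$ such that, given a rational subspace $\mathcal L\subseteq(\mathbb R^m)^{\mathcal V}$, it is NP-hard to distinguish the following cases.*

- *YES: some $f\in\mathcal L$ has every $f_\alpha$ equal to a coordinate vector.*
- *NO: every $f\in\mathcal L$ of norm at most one has $\|f_\alpha\|_\infty\le\varepsilon$ for all but an $\varepsilon$ fraction of $\alpha$.*

*Proof:* We use smooth label cover [3, Theorem 2.1]. An instance is a regular graph on $\mathcal V$, with a map $\pi_{e\alpha}$ on the labels $\{1,\dots,m\}$ for each edge $e$ and endpoint $\alpha$. An edge is satisfied if the labels of its endpoints have the same image. For all $\zeta,\gamma>0$ and a suitable constant $m$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of edges. The instances have three further properties:

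- Every fiber of $\pi_{e\alpha}$ has size at most $D=D(\zeta)$.
- Two distinct labels at a vertex have the same image on at most a $\gamma$ fraction of its edges.
- Any $\rho$ fraction of the vertices spans at least a $\rho^2/2$ fraction of the edges.

Let $\mathcal L$ consist of those $f$ whose sums over corresponding fibers agree at the two ends of every edge. A satisfying labeling gives the YES case.

Suppose some $f$ violates the NO condition. At least an $\varepsilon/2$ fraction of vertices then have $\|f_\alpha\|_\infty>\varepsilon$ and $|f_\alpha|^2\le2/\varepsilon$. They span at least an $\varepsilon^2/8$ fraction of the edges. At such a vertex, call a label $l$ *large* if $|f_{\alpha l}|\ge\varepsilon/(4D)$. There are at most $32D^2/\varepsilon^3$ large labels. For sufficiently small $\gamma$, at least an $\varepsilon^2/16$ fraction of all edges join two such vertices and have both maps injective on large labels.

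On such an edge, the fiber containing a coordinate of magnitude above $\varepsilon$ has a sum of magnitude at least $3\varepsilon/4$. The corresponding fiber at the other end must contain a coordinate of magnitude at least $\varepsilon/2$. Label each of these vertices at random from its at most $8/\varepsilon^3$ coordinates of magnitude at least $\varepsilon/2$. The expected fraction of satisfied edges is at least $(\varepsilon^2/16)(\varepsilon^3/8)^2$. Taking $\zeta$ to be this number, and then choosing $\gamma$, proves the lemma. ∎

Below, we specify each observation by the linear functional it defines. The resulting Gram matrices are rational and computable in polynomial time. We also display $\beta$ again.

### 5.1 The Sample-based Approximation

**Theorem 4** *For every fixed $d\ge2$, it is NP-hard to approximate the optimal gain with uniform weights $p_j=1/t$ within any constant factor.*

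*Proof:* Let $C$ be a finite set of rational points on the unit circle, invariant under rotation by a right angle. There is one observation for each $\alpha\in\mathcal V$ and $\omega\in C^m$. It is the vector in $\mathcal L\oplus\mathcal L$ that represents
$$(f,f')\mapsto\sum_l(f_{\alpha l},f'_{\alpha l})\cdot\omega_l.$$
For $B\in\mathcal B_d$, let $V$ be the image of a uniformly random observation. It is centered, and $\mathbb E|V|^2\le d$. By Lemma 2, the optimal gain is the supremum over $B$ of $\mathbb E\phi(V)$, where
$$\phi(v)=\sup_\theta\big[\theta\cdot v-\Lambda(\theta)-\tfrac\beta2|\theta|^2\big],\qquad\Lambda(\theta)=\log\mathbb Ee^{\theta\cdot V}\ge0.$$

*YES case.* The orthonormal rows $(f,0)$ and $(0,f)$ make $V$ uniform on $C$. For $v\in C$, the quantity $s-\Lambda(sv)$ tends to $\log|C|$ as $s\to\infty$. We can thus fix $\beta>0$, depending only on $C$, such that the gain is at least $\log|C|-1$.

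*NO case.* We show that the gain is at most $26d+18$ when $\varepsilon$ is small in terms of $\beta$ and $d$. Write $V=\sum_lB_{\alpha l}\omega_l$, with $d\times2$ blocks $B_{\alpha l}$. Call $\alpha$ *good* if all entries of its blocks have magnitude at most $\varepsilon$. All but a $2d\varepsilon\le1/2$ fraction of vertices are good. Put
$$Q_\alpha(\theta)=\sum_l|B_{\alpha l}^\top\theta|^2,\qquad\psi(\theta)=\log\mathbb E\big[e^{Q_\alpha(\theta)/8}\mid\text{good}\big],\qquad\rho=\frac1{\varepsilon\sqrt{2d}}.$$
For $a\in\mathbb R^2$, the symmetry of $C$ gives $1+|a|^2/4\le\mathbb Ee^{a\cdot\omega_l}\le e^{|a|^2/2}$. The lower bound is at least $e^{|a|^2/8}$ when $|a|\le1$. Therefore
$$\mathbb E[e^{\theta\cdot V/2}\mid\text{good}]\le e^{\psi(\theta)}\ \text{ for all }\theta,\qquad\Lambda(\theta)\ge\psi(\theta)-\log2\ \text{ for }|\theta|\le\rho. \tag{9}$$

We first bound the conjugate $\psi^*(V)$ on good vertices. We may discard the common null space of their forms $Q_\alpha$, since neither $\psi(\theta)$ nor $\theta\cdot V$ depends on it. Then $K_s=\{\psi\le s\}$ is a symmetric convex body for each $s>0$. By the volume argument, it is covered by at most $5^d$ translates of $K_s/2$ with centers in $K_s$.

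For each center $\theta$, (9) gives $\Pr(\theta\cdot V>4s\mid\text{good})\le e^{-s}$. Hence $\sup_{K_s}\theta\cdot V\le8s$, except with conditional probability $5^de^{-s}$. Jensen's inequality gives $\psi(a\theta)\ge a^2\psi(\theta)$ for $a\ge1$. Outside the exceptional event, it follows that $\psi^*(V)\le\max\{8s,\ \sup_{a\ge1}(8as-a^2s)\}=16s$. Integrating,
$$\mathbb E[\psi^*(V)\mid\text{good}]\le16(1+d\log5).$$

Let $\mathcal E$ be the event that $\alpha$ is not good or $|V|>\beta\rho/2$. The maximizer defining $\phi(v)$ has norm at most $2|v|/\beta$. By (9), $\phi(V)\le\psi^*(V)+\log2$ outside $\mathcal E$. Since $\psi^*\ge0$, this part contributes at most $26d+17$ to the gain.

Finally, $q=\Pr(\mathcal E)\le2d\varepsilon+4d/(\beta\rho)^2$. If $q>0$, then $\Lambda(\theta)\ge\log q+\log\mathbb E[e^{\theta\cdot V}\mid\mathcal E]$. Apply $J_0\le J\le\mathcal I$ and (1) to the observations in $\mathcal E$ to get
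$$\mathbb E[\phi(V);\mathcal E]\le q\log\frac1q+\frac{qd}2\log\Big(1+\frac1{q\beta}\Big).$$
This is at most one for small $\varepsilon$, uniformly in $B$. Since $|C|$ can be any sufficiently large multiple of four, the ratio between the two cases exceeds any prescribed constant. ∎

### 5.2 The Fitted Base Measure

**Theorem 5** *It is NP-hard to approximate $\mathrm{OPT}$ within a factor of 0.7, even for $d=1$. The same holds for $\max_{B\in\mathcal B_1}\mathcal I(Bx)$.*

*Proof:* Fix a large integer $s$, and let $\beta=1/(2s)$ and $\rho=1/\lceil e^s\rceil$. For each $\alpha\in\mathcal V$ and $\sigma\in\{\pm1\}^m$, include the vector in $\mathcal L$ that represents $f\mapsto f_\alpha\cdot\sigma$. Add zero vectors until these observations form a $\rho$ fraction of the data. After division by $\sqrt\beta$, a projection $V$ equals $\sqrt{2s}\,\xi$ with probability $\rho$ and zero otherwise. Here $\xi=f_\alpha\cdot\sigma$, and $f$ has norm at most one.

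In the YES case, $\xi$ can be made a uniform sign. Taking $u_i=v_i/2$ and $\eta=0$ in (4) gives
$$\mathcal I\ge J\ge\rho\big[\tfrac34s-\log(1-\rho+\rho\cosh s)\big]\ge\rho\big(\tfrac34s-\log2\big).$$

In the NO case, let $q=\Pr(V^2>2s)\le\rho$. Reveal whether this event occurs and apply (1) to each part:
$$J\le\mathcal I\le q\log\frac eq+\frac q2\log\Big(1+\frac{2s\rho}q\Big)+\frac12\mathbb E[V^2;V^2\le2s].$$
The first term is at most $qs+2\rho$, and the second is at most $\frac\rho2\log(1+2s)$. Thus
$$J\le\mathcal I\le\rho\big[s\,\mathbb E\min\{\xi^2,1\}+2+\tfrac12\log(1+2s)\big].$$
Let $g$ be a standard Gaussian variable. At a vertex with $\|f_\alpha\|_\infty\le\varepsilon$, replacing $\xi$ by $|f_\alpha|g$ changes the expectation of $\min\{\xi^2,1\}$ by $O(\sqrt\varepsilon)$. This follows from the Berry–Esseen theorem if $|f_\alpha|\ge\sqrt\varepsilon$, and from the second moment otherwise. Concavity in $|f_\alpha|^2$ then gives
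$$\mathbb E\min\{\xi^2,1\}\le\mathbb E\min\{g^2,1\}+O(\sqrt\varepsilon)=1-\sqrt{2/(\pi e)}+O(\sqrt\varepsilon).$$
Since $\frac43\big(1-\sqrt{2/(\pi e)}\big)<0.69$, taking $s$ large and $\varepsilon$ small proves both claims. ∎

## 6 Conclusions

We have shown that supervised exponential family PCA admits an assumption-free global guarantee when the family is fitted along with the subspace. Its likelihood gain is within a factor of four of the InfoMax criterion, and convex relaxation with random projection attains a universal fraction of the optimum. Fixing the empirical distribution as the base measure makes every constant ratio NP-hard for $d\ge2$.

The constant we prove is very small and has not been optimized. The results determine that the best polynomial-time ratio is a constant below one, unless NP has randomized polynomial-time algorithms. Finding its value, which lies between $10^{-6}$ and 0.7, remains open.
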